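# Distributional Soft Policy Iteration at a Discount-Independent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional soft policy iteration (DSPI) evaluates the whole law of the entropy-regularised return, but improves the policy using only its mean. With effective horizon $H=1/(1-\gamma)$, it therefore inherits the classical guarantees of order $H$ improvement steps and order $H^2$ amplification of critic errors. We show that, under deterministic dynamics, the discarded information removes a factor $H$ from both. The only change is to replace the mean by one exponential moment, which amounts to reading the spectral critic at one imaginary frequency. For every discount factor and temperature, the $k$-th policy is then within $H[(7/8)^k\Delta+64\varepsilon]$ of the usual maximum-entropy optimum. Here $\Delta$ is the range of the initial soft reward and $\varepsilon$ is the critic error. The error term has optimal order. Reading the critic at a fraction $\theta\in[0,1]$ of that frequency gives worst-case iteration complexity $\Theta(1+(1-\theta)H)$, so the endpoint is the only fixed choice in this range that removes the horizon. For stochastic dynamics, a discount-independent rate persists down to a floor quadratic in the transition noise. With unrestricted noise, every rule that treats indistinguishable actions equally needs order $H$ steps.

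**Keywords:** Distributional Reinforcement Learning; Distributional Soft Policy Iteration; Exponential Tilting; Iteration Complexity; Error Propagation.

## 1 Introduction

Distributional reinforcement learning (Bellemare et al., 2017) models the law of the return, and maximum-entropy control (Haarnoja et al., 2018) adds the policy's surprisal to that return. Their combination, DSPI, underlies distributional soft actor-critic methods (Duan et al., 2022). Wang et al. (2026) showed that its evaluation step is a $\sqrt\gamma$-contraction in the Cramér metric and gave its fixed point a spectral representation. They left open how approximate evaluation interacts with repeated improvement.

Their improvement step uses only the mean of the fixed point, so exact DSPI generates the same policies as ordinary soft policy iteration. This raises a more basic question: does the law of the soft return contain anything that helps to optimise its expectation?

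It does, because the entropy term is part of the random variable. With temperature $\alpha$, exponentiating $-\alpha\log\pi$ at scale $1/\alpha$ cancels the probability with which an action was chosen. An exponential moment therefore sees good trajectories that the current policy rarely follows. In an undiscounted deterministic problem, this cancellation is exact and well known. With discounting, only the fraction $\gamma^t$ of the log-probability at time $t$ cancels, so a constant fraction survives over the effective horizon. We prove that iteration removes the remaining defect at a universal geometric rate.

Write $H=1/(1-\gamma)$. We obtain three results.

- **A discount-independent rate with optimal error propagation.** In every deterministic Markov decision process (MDP), the update $\pi_{k+1}(a\mid s)\propto(\mathbb E\exp(Z^{\pi_k}(s,a)/(\gamma\alpha)))^{\gamma}$, implemented with critic error $\varepsilon$, satisfies
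$$\|V^*-V^{\pi_k}\|_\infty\le H\big[(7/8)^k\Delta+64\varepsilon\big].$$
The guarantee concerns the last stationary policy and the original risk-neutral objective. It follows from a theorem for arbitrary MDPs that treats critic error and transition noise together.
- **The sharp complexity of every weaker tilt.** Along the family joining mean-based DSPI ($\theta=0$) to this update ($\theta=1$), we prove matching upper and lower bounds of order $1+(1-\theta)H$.
- **A limit in stochastic environments.** Without a restriction on the noise, even exact return distributions cannot remove the horizon for rules that treat indistinguishable actions equally.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the main theorem. Section 5 treats weaker tilts, and Section 6 treats unrestricted noise. Sections 7 and 8 discuss scope and conclude. Longer proofs are in Appendix A.

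## 2 Related work

Soft policy iteration converges globally at rate $\gamma$ (Geist et al., 2019) and quadratically near the optimum (Cen et al., 2022; Li et al., 2023). Johnson et al. (2023) showed that the rate $\gamma$ cannot be improved in the worst case for unregularised policy iteration or policy mirror descent. Lookahead gives rate $\gamma^h$, but each step then solves an $h$-stage control problem (Efroni et al., 2018). With critic error $\varepsilon$, the classical bound $2\gamma H^2\varepsilon$ for approximate policy iteration is tight (Bertsekas and Tsitsiklis, 1996). Conservative updates (Kakade and Langford, 2002) and non-stationary policies (Scherrer and Lesner, 2012) save a factor $H$, with iteration bounds that still grow with $H$.

The cancellation we use comes from path-integral and linearly solvable control (Kappen, 2005; Todorov, 2007). The closest works are Dvijotham and Todorov (2011), who relate optimal control to one risk-sensitive evaluation of a reference policy, and Zhou et al. (2025). The latter recover the optimal KL-regularised policy of an undiscounted, finite-horizon deterministic MDP from an exponential moment of the reference return distribution. Exponentiated rewards also drive reward-weighted regression (Peters and Schaal, 2007). The recursion linking exponential moments at scales $\lambda,\gamma\lambda,\gamma^2\lambda,\dots$ appears in Chung and Sobel (1987), and the optimistic backup used below is that of control as inference (Levine, 2018). Our contribution is the convergence theory of the discounted iteration, where the one-step identity fails.

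Lyle et al. (2019) showed that distributional and expectation-based methods coincide in many tabular and linear settings when only the mean is used. Theorem 8 separates the two once improvement may use more than the mean.

## 3 Preliminaries and analytical setup

### 3.1 Soft returns

Consider an MDP $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma\rangle$ on standard Borel spaces, with bounded reward $\mathcal R(s,a,s')$ and $\gamma\in(0,1)$. All functions are measurable. A prime denotes evaluation at the successor state, so $v'=v(s')$. The MDP is *deterministic* if $s'$ is a function of $(s,a)$.

Policies are densities with respect to a finite nonzero measure $\mu$ on $\mathcal A$, and we require $\log\pi$ to be bounded. For $\alpha>0$, define
$$r^\pi=\mathcal R-\alpha\log\pi,\qquad Y^\pi(s)=\sum_{t\ge0}\gamma^t r^\pi(S_t,A_t,S_{t+1}),\qquad Z^\pi(s,a)=\mathcal R(s,a,s')+\gamma Y^\pi(s'),$$
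where the trajectory in $Y^\pi(s)$ starts at $s$ and follows $\pi$. The law $\mathcal Z^\pi$ of $Z^\pi$ is the fixed point studied by Wang et al. (2026). Put $V^\pi=\mathbb EY^\pi$ and $Q^\pi=\mathbb EZ^\pi$.

The optimal soft value $V^*\ge V^\pi$ is the fixed point of
$$Tv(s)=\alpha\log\int\exp\big(\mathbb E_{s'}[\mathcal R+\gamma v']/\alpha\big)\,d\mu(a).$$
Write $Q^*=\mathbb E_{s'}[\mathcal R+\gamma V^*(s')]$ and $\operatorname{gap}(\pi)=\|V^*-V^\pi\|_\infty$. For the initial policy $\pi_0$, let $\Delta=\sup r^{\pi_0}-\inf r^{\pi_0}$. If $\pi_0$ is uniform, this is the range of the reward.

### 3.2 Tilted critics

For $\lambda,\theta>0$, let
$$W_\lambda^\pi=\frac\alpha\lambda\log\mathbb E\exp\Big(\frac{\lambda Y^\pi}{\alpha}\Big),\qquad Q_\theta^\pi=\frac{\gamma\alpha}{\theta}\log\mathbb E\exp\Big(\frac{\theta Z^\pi}{\gamma\alpha}\Big),$$
and set $W_0^\pi=V^\pi$ and $Q_0^\pi=Q^\pi$. In a deterministic MDP,
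$$Q_\theta^\pi=\mathcal R+\gamma W_\theta^\pi(s').\tag{1}$$
The spectral critic $\nu^\pi$ of Wang et al. has Fourier transform $\widehat{\nu^\pi}(\omega)=\mathbb Ee^{i\omega Z^\pi}-1$, which is entire for bounded returns. Thus $Q_\theta^\pi$ is determined by its value at $\omega=-i\theta/(\gamma\alpha)$.

**Definition 1 (Tilted DSPI).** For $\theta\in[0,1]$, *$\theta$-DSPI* takes a bounded estimate $\widehat Q_k$ of $Q_\theta^{\pi_k}$ and sets
$$\pi_{k+1}(a\mid s)\propto\exp\big(\widehat Q_k(s,a)/\alpha\big).$$
It is *exact* if $\widehat Q_k=Q_\theta^{\pi_k}$. Standard DSPI is the case $\theta=0$. We call $\theta=1$ the *critical tilt*.

### 3.3 Residuals

Dividing rewards by $\alpha$ reduces the upper bounds to $\alpha=1$. We use this normalisation here, in Section 4.1, and in the proofs of those bounds.

Fix $\pi$. For bounded $X(s,a,s')$, write
$$\langle X\rangle(s)=\log\mathbb E_{a\sim\pi(\cdot\mid s),\,s'\sim\mathcal P(\cdot\mid s,a)}e^{X}.$$
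This operation is monotone and convex, and additive functions of $s$ pass through it. In particular, $\langle X_1\rangle-\langle X_2\rangle\le\sup(X_1-X_2)$. The key identity is that
$$\bar Tv:=\langle r^\pi+\gamma v'\rangle=\log\int\mathbb E_{s'}e^{\mathcal R+\gamma v'}\,d\mu\tag{2}$$
does not depend on $\pi$. The operator $\bar T$ is a monotone $\gamma$-contraction. Its fixed point satisfies $\bar V\ge V^*$ by Jensen's inequality. For deterministic MDPs, $\bar T=T$ and $\bar V=V^*$.

For bounded $g(s,a,s')$, put $G=\sum_t\gamma^tg(S_t,A_t,S_{t+1})$ and define functions of the initial state by
$$L_\lambda[g]=\log\mathbb Ee^{\lambda G},\qquad U_\lambda[g]=L_\lambda[g]/\lambda,\qquad U_0[g]=\mathbb EG.$$
Let $D[g]$ be the bounded fixed point of the monotone contraction $u\mapsto\langle g+\gamma u'\rangle$. We omit $[g]$ when it is clear. By the Markov property and by definition,
$$L_\lambda=\langle\lambda g+L_{\gamma\lambda}'\rangle,\qquad D=\langle g+\gamma D'\rangle.\tag{3}$$
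The *residual* of $\pi$ at a bounded function $v$ is $g=r^\pi+\gamma v'-v$. For this $g$, telescoping and (2) give
$$Y^\pi=v+G,\qquad W_\lambda^\pi=v+U_\lambda,\qquad\bar V=v+D.\tag{4}$$
Taking $v=0$ and $\lambda=1$ in (3) also gives $W_1^\pi=\bar TW_\gamma^\pi$.

**Lemma 2 (Basic properties).** The function $U_\lambda$ is nondecreasing in $\lambda$, the function $\tau\mapsto U_{1/\tau}$ is convex, and $U_1\le D$. Each map $\Phi\in\{U_\lambda,D\}$ is monotone and convex in $g$, with $\Phi[0]=0$ and $\Phi[g+c]=\Phi[g]+Hc$ for constants $c$.

*Proof.* Monotonicity in $\lambda$ is Jensen's inequality. The function $\tau L_{1/\tau}$ is the perspective of the convex function $L_\lambda$. Next, $U_1=\langle g+\gamma U_\gamma'\rangle\le\langle g+\gamma U_1'\rangle$, and iterating gives $U_1\le D$. Convexity of $U_\lambda$ in $g$ is Hölder's inequality. For $D$, the fixed-point iterates started from zero are convex and monotone in $g$, hence so is their limit. The other claims are immediate. ∎

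## 4 Convergence at the critical tilt

We track two quantities: the distance from $v$ to $\bar V$, and $H$ times the residual. The first shrinks by a constant factor whenever the second is comparable to it. The critical tilt preserves this comparability, because the next residual is controlled by a difference of the critic at two nearby frequencies.

### 4.1 Comparison across frequencies

**Lemma 3 (Comparison with the optimum).** Suppose $0\le g\le B/H$ and $D[g]\le E\le B$. For $\theta\in(0,1]$, $y\in[0,1)$ and integers $n\ge0$,
$$D-U_\theta\le(1-y)E+\big((1-\theta)y+y^2/2\big)B,\tag{5}$$
$$U_{\gamma^{-n}}\le E+(1-\gamma^n)^2(B-E).\tag{6}$$

*Proof sketch.* The two recursions in (3) use the same bracket, so their arguments can be subtracted. Doing this along the frequencies $\theta\gamma^t$ gives (5), and doing it along $\gamma^{-j}$ gives (6). See Appendix A.1. ∎

Let $n_*\ge0$ be the least integer with $\gamma^{n_*+1}\le1/2$, and put $\Lambda=\gamma^{-n_*}\in[1,2)$. Then (6) yields
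$$U_\Lambda\le\tfrac34E+\tfrac14B.\tag{7}$$

**Lemma 4 (Nearby frequencies).** If $U_0[g]\ge0$ and $\theta\in(0,1]$, then
$$\gamma\theta\,(U_\theta-U_{\gamma\theta})\le2U_\Lambda/H.$$

*Proof.* The function $\tau\mapsto U_{1/\tau}$ is convex, nonincreasing and nonnegative. Its chord over $[1/\theta,1/(\gamma\theta)]$ is therefore no steeper than its chord over $[1/\Lambda,1/\gamma]$. The first interval has length $1/(\gamma\theta H)$. The second has length $(1-\gamma^{n_*+1})/\gamma\ge1/2$, and the function drops by at most $U_\Lambda$ across it. ∎

**Lemma 5 (Perturbation).** Let $m\ge1$ and $\psi\ge0$. Suppose $g=g_0+\zeta$, where $0\le g_0\le B/H$ and $\langle\pm2m\zeta\rangle\le2m\psi$. For $\Phi=D$, and for $\Phi=U_\lambda$ with $0<\lambda\le2$,
$$|\Phi[g]-\Phi[g_0]|\le B/m+H\psi.$$

*Proof.* Jensen's inequality gives $\langle\pm t\zeta\rangle\le t\psi$ for $0\le t\le2m$. Hence $\Phi[\pm m\zeta]\le mH\psi$. This follows by successive conditioning for $U_\lambda$, and by fixed-point iteration from zero for $D$. Consequently $\Phi[g_0\pm m\zeta]\le B+mH\psi$. Now use $\Phi[g_0]\ge0$ and apply convexity to
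$$g=\Big(1-\frac1m\Big)g_0+\frac1m(g_0+m\zeta),\qquad g_0=\frac m{m+1}g+\frac1{m+1}(g_0-m\zeta).\qquad∎$$

### 4.2 Convergence and error propagation

We return to a general temperature $\alpha$. For $1$-DSPI, define the one-step error and its centred version by
$$\xi_k=\mathcal R(s,a,s')+\gamma W_1^{\pi_k}(s')-\widehat Q_k(s,a),\qquad\zeta_k=\xi_k-\mathbb E[\xi_k\mid s],$$
where $a\sim\pi_{k+1}(\cdot\mid s)$ and $s'\sim\mathcal P(\cdot\mid s,a)$. In a deterministic MDP, (1) shows that $\xi_k$ is just the critic error.

**Theorem 6 (Discount-independent convergence).** Run $1$-DSPI in an arbitrary MDP. Let $m>96$, $\psi\ge0$ and $\rho=7/8+12/m$. Suppose that, for all $k$ and $s$,
$$\log\mathbb E\big[\exp(\pm2m\zeta_k/\alpha)\mid s\big]\le2m\psi/\alpha.\tag{8}$$
Then, for every $k\ge0$,
$$\operatorname{gap}(\pi_k)\le H\Big(\rho^k\Delta+\frac{4\psi}{1-\rho}\Big).$$

*Proof.* Take $\alpha=1$. Say that $\pi$ has *level* $E$ if its residual at some bounded $v$ splits as $g=g_0+\zeta$, with
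$$\bar V-v\le E,\qquad0\le g_0\le4E/H,\qquad\mathbb E[\zeta\mid s]=0,\qquad\langle\pm2m\zeta\rangle\le2m\psi.$$
In that case $U_0[g]=U_0[g_0]\ge0$. By (4), $V^\pi\ge v$, so $\operatorname{gap}(\pi)\le E$.

The policy $\pi_0$ has level $H\Delta$. Indeed, for $v=H\inf r^{\pi_0}$ and $\zeta=0$, we have $0\le g\le\Delta$ and hence $D[g]\le H\Delta$. It remains to show that if $\pi_k$ has level $E$, then $\pi_{k+1}$ has level $\rho E+4H\psi$.

*The new distance.* Put $\omega=4E/m+H\psi$, $F=E+\omega$ and $w=W_1^{\pi_k}$. Lemma 5 gives $D[g_0]\le F$. Apply (5) and (7) to $g_0$, with $(F,4F)$ in place of $(E,B)$, and with $\theta=1$ and $y=1/4$:
$$D[g_0]-U_1[g_0]\le\tfrac78F,\qquad U_\Lambda[g_0]\le\tfrac74F.$$
By Lemma 5 and (4),
$$\bar V-w\le\tfrac78F+2\omega\le\tfrac78E+3\omega=:E_1.$$

*The new residual.* Since $w=\bar TW_\gamma^{\pi_k}$ and $W_\gamma^{\pi_k}\le w$, Lemmas 4 and 5 give
$$0\le\bar Tw-w\le\gamma\sup\big(U_1[g]-U_\gamma[g]\big)\le\frac2H\Big(\frac74F+\omega\Big)\le\frac{4E_1}H.$$
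Now $\log\pi_{k+1}-\widehat Q_k$ depends only on $s$. The residual of $\pi_{k+1}$ at $w$ therefore has the form $h(s)+\zeta_k$. Identity (2), applied with $\pi_{k+1}$, gives $\bar Tw-w=h+\langle\zeta_k\rangle$. By (8) and Jensen's inequality, $0\le\langle\zeta_k\rangle\le\psi$. Thus $-\psi\le h\le4E_1/H$.

At the function $w-H\psi$, the residual is $(h+\psi)+\zeta_k$. This shows that $\pi_{k+1}$ has level $E_1+H\psi=\rho E+4H\psi$. ∎

**Corollary 7 (Deterministic and sub-Gaussian dynamics).** Let $C=2\cdot10^4$ and run $1$-DSPI.

(a) If the MDP is deterministic and $\|\widehat Q_k-Q_1^{\pi_k}\|_\infty\le\varepsilon$ for all $k$, then
$$\operatorname{gap}(\pi_k)\le H\min\Big\{(7/8)^k\Delta+64\varepsilon,\ \ (9/10)^k\Delta+C\varepsilon^2/\alpha\Big\}.$$
If $\varepsilon=0$, the Cramér distance from $\mathcal Z^{\pi_k}(s,a)$ to the Dirac law at $Q^*(s,a)$ is at most $2\sqrt{H\Delta}\,(7/8)^{k/2}$.

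(b) In an arbitrary MDP, suppose the critic is exact. Suppose also that each $X_k=\mathcal R+\gamma W_1^{\pi_k}(s')$ is sub-Gaussian with variance proxy $\sigma^2$, conditionally on $(s,a)$. Then
$$\operatorname{gap}(\pi_k)\le H\big[(9/10)^k\Delta+C\sigma^2/(\gamma\alpha)\big].$$

*Proof.* (a) Condition (8) holds with $\psi=2\varepsilon$ for every $m$, and we let $m\to\infty$. By Hoeffding's lemma it also holds with $\psi=m\varepsilon^2/\alpha$, and we take $m=480$.

If $\varepsilon=0$, every $\zeta$ in the proof of Theorem 6 vanishes. At level $E$, both $Y^{\pi_k}$ and $V^*$ then lie in $[v,v+4E]$. The squared Cramér distance, which is the integrated squared difference of the distribution functions, is at most $\mathbb E|Z^{\pi_k}-Q^*|\le4E$.

(b) Here $Q_1^{\pi_k}=\gamma\alpha\log\mathbb E[e^{X_k/(\gamma\alpha)}\mid s,a]$, so $\mathbb E[\xi_k\mid s,a]\in[-\sigma^2/(2\gamma\alpha),0]$. Conditioning first on $a$ gives (8) with $\psi=m\sigma^2/\alpha+\sigma^2/(2\gamma\alpha)$. Take $m=480$. ∎

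**Remark (Optimality of the error term).** Take one state and two actions, with rewards $0$ and $2\varepsilon$. A critic with error $\varepsilon$ can report a tie. The resulting uniform policy loses $H\alpha\log\cosh(\varepsilon/\alpha)$, which has order $H\min\{\varepsilon,\varepsilon^2/\alpha\}$. The errors of all iterations together therefore cost, up to a constant, what one inexact improvement can cost.

## 5 Relation to mean-based policy iteration

For a deterministic MDP and $\theta\in[0,1]$, Lemma 2 and (1) give
$$Q^\pi\le Q_\theta^\pi\le Q_1^\pi\le Q^*.$$
No larger statistic of the return law is always a lower bound on $Q^*$. To see this, take a bounded law with quantile function $q$, and use the uniform policy on $\mathcal A=[0,1]$. Let a first step pay $0$, a second pay $q(a)/\gamma$, and all later steps pay $0$. At the first state, $Z^\pi$ has the given law and $Q^*=Q_1^\pi$.

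The next theorem shows that essentially all of this optimism is needed.

**Theorem 8 (Sharp dependence on the tilt).** Let $\theta\in[0,1]$ and $K=1+(1-\theta)H$. Run exact $\theta$-DSPI.

(a) In every deterministic MDP,
$$\operatorname{gap}(\pi_{k+1})\le\Big(1-\frac1{64K}\Big)^kH\Delta.$$

(b) If $(1-\theta)H\ge30$, there are a temperature $\alpha>0$ and a deterministic MDP with finitely many states, action space $[0,1]$ and rewards in $[0,1]$ for which the uniform initial policy gives
$$\operatorname{gap}(\pi_k)\ge H/20\qquad\text{for all }k\le(1-\theta)H/30.$$

Consequently, over all deterministic MDPs, temperatures and initial policies, the worst-case number of steps needed to reach gap $H\Delta/25$ is $\Theta(1+(1-\theta)H)$, with absolute constants.

*Proof sketch.* Below the critical tilt, the new residual contains an extra term $(1-\theta)E$ with no factor $1/H$. Tracking it gives (a). For (b), we construct states at which staying is optimal. Each iteration solves one more state, which creates a tempting exit for the remaining ones. See Appendices A.2 and A.3. ∎

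## 6 Unrestricted transition noise

An exponential moment credits the policy for favourable randomness, whether it comes from the actions or from the environment. The return law itself cannot always tell these apart.

Call an algorithm *tie-respecting* if it starts from the uniform policy and has the following property. Whenever $\mathcal Z^{\pi_j}(s,a)$ is independent of $a$ for each $j\le k$, the policy $\pi_{k+1}(\cdot\mid s)$ is uniform. The algorithm may otherwise use all previous exact return laws in any way.

**Proposition 9 (A lower bound for stochastic dynamics).** Let $H\ge6$, $N=\lceil H\rceil$ and $\alpha\le1/\log N$. There is a finite MDP with rewards in $[0,1]$ on which every tie-respecting algorithm has $\operatorname{gap}(\pi_k)\ge H/2$ for all $k\le H/6-1$.

*Proof.* Use $N$ actions with counting measure, and states $x_i,z_i$ for $0\le i\le H/6$. The states $x_0,z_0$ are absorbing. The reward is $1$ at $x_0$ and $0$ elsewhere. For $i\ge1$, one action at $x_i$ leads to $x_{i-1}$ and the others lead to $z_{i-1}$. Every action at $z_i$ leads to $x_{i-1}$ with probability $1/N$, and to $z_{i-1}$ otherwise.

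The policy is always uniform at $z_i$. If it is also uniform at $x_i$, where $i\ge1$, then $Y^\pi(x_i)$ and $Y^\pi(z_i)$ have the same law. All actions at $x_{i+1}$ are then tied. By induction, $\pi_k$ is uniform at $x_i$ for every $i\ge k+1$. Hence $V^{\pi_k}(x_{k+1})=V^{\pi_k}(z_{k+1})\le V^*(z_{k+1})$.

Put $d_i=V^*(x_i)-V^*(z_i)$. The Bellman equation gives $d_0=H$ and $d_i\ge\gamma(1-1/N)d_{i-1}-\alpha\log N$. Since $\gamma(1-1/N)\ge1-2/H$, induction gives $d_i\ge H-3i$. Thus $\operatorname{gap}(\pi_k)\ge d_{k+1}\ge H/2$. ∎

## 7 Discussion

Our bounds count policy improvements. They do not bound samples or reduce the cost of one evaluation. That evaluation is unchanged from DSPI: $n$ applications of the distributional soft Bellman operator to the Dirac law at zero give the law of a truncated return. The resulting error in $Q_1^\pi$ is at most $\gamma^nH(\|\mathcal R\|_\infty+\alpha\|\log\pi\|_\infty)$, the same bound as for the mean.

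The accuracy required in Corollary 7 concerns the upper tail, and is stronger than Cramér accuracy. Moving mass $p$ from a Dirac law at $0$ to $x>0$ costs $p\sqrt x$ in Cramér distance. It changes the tilted critic by $\gamma\alpha\log(1-p+pe^{x/(\gamma\alpha)})$. A critic designed for this update should therefore be accurate at the imaginary frequencies in (3).

Two questions remain open here. We have not analysed $\theta>1$, where the critic can exceed $Q^*$. Also, the noise condition in Corollary 7(b) concerns the iterates $W_1^{\pi_k}$, and we do not know whether a condition on $V^*$ alone suffices.

## 8 Conclusion

The soft return distribution carries information about the optimal policy that its mean discards. In deterministic MDPs, one exponential moment gives a convergence rate independent of the discount factor and the optimal order of error amplification. Every fixed weaker tilt has worst-case complexity linear in the horizon. The acceleration tolerates transition noise up to an explicit floor, while unrestricted noise rules it out for all tie-respecting algorithms.

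## References

- M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
- K.-J. Chung and M. J. Sobel. Discounted MDP's: distribution functions and exponential utility maximization. *SIAM J. Control Optim.*, 1987.
- J. Duan et al. Distributional soft actor-critic: off-policy reinforcement learning for addressing value estimation errors. *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.
- K. Dvijotham and E. Todorov. A unifying framework for linearly solvable control. *UAI*, 2011. arXiv:1202.3715.
- Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.
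- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- T. Haarnoja, A. Zhou, P. Abbeel and S. Levine. Soft actor-critic. *ICML*, 2018.
- E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- H. J. Kappen. Linear theory for control of nonlinear stochastic systems. *Phys. Rev. Lett.*, 2005.
- S. Levine. Reinforcement learning and control as probabilistic inference: tutorial and review. arXiv:1805.00909, 2018.
- Z. Li et al. Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.
- C. Lyle, P. S. Castro and M. G. Bellemare. A comparative analysis of expected and distributional reinforcement learning. *AAAI*, 2019.
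- J. Peters and S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. *ICML*, 2007.
- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.
- E. Todorov. Linearly-solvable Markov decision problems. *Advances in Neural Information Processing Systems 19*, 2007.
- K. Wang, Y. Deng, Y. Lyu, S. Redmond and S. E. Li. Distributional soft Bellman operator under the Cramér geometry. arXiv:2607.17897, 2026.
- J. P. Zhou et al. Q♯: provably optimal distributional RL for LLM post-training. arXiv:2502.20548, 2025.

## Appendix A. Details of the proofs

### A.1 Proof of Lemma 3

Since $g\ge0$, every $L_\lambda$ is nonnegative. Put $d_\lambda=\sup(D-L_\lambda)\le E$. For $\lambda\le1$,
$$(g+\gamma D')-(\lambda g+L'_{\gamma\lambda})\le(1-\lambda)g+\gamma d_{\gamma\lambda}.\tag{9}$$
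By (3), $d_\lambda\le(1-\lambda)B/H+\gamma d_{\gamma\lambda}$. Iterating $n$ times gives
$$d_\theta\le\gamma^nE+\frac BH\sum_{t<n}\gamma^t(1-\theta\gamma^t).$$
Let $y_t=1-\gamma^t$. Then $\gamma^t/H=y_{t+1}-y_t$ and $1-\theta\gamma^t\le1-\theta+y_t$. Writing $\underline z$ for the largest $y_t\le z$, we obtain
$$d_\theta\le(1-y)E+B\int_0^y(1-\theta+\underline z)\,dz$$
at every $y=y_n$. The right side is affine between consecutive $y_n$, so the inequality holds for all $y\in[0,1)$. Since $\underline z\le z$ and $U_\theta\ge L_\theta$, this proves (5).

For (6), put $b_j=\sup(L_{\gamma^{-j}}-D)$. Lemma 2 gives $b_0\le0$. For $\lambda=\gamma^{-j}$ with $j\ge1$,
$$(\lambda g+L'_{\gamma\lambda})-(g+\gamma D')=(\lambda-1)g+(L'_{\gamma\lambda}-D')+D'/H.$$
Hence $b_j\le b_{j-1}+((\gamma^{-j}-1)B+E)/H$. Sum these inequalities and use $\gamma^n\sum_{j=1}^n\gamma^{-j}=H(1-\gamma^n)$ to get
$$U_{\gamma^{-n}}\le\gamma^n(E+b_n)\le E+\big(1-\gamma^n-n\gamma^n/H\big)(B-E).$$
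Finally, $n/H\ge1-\gamma^n$, so the last coefficient is at most $(1-\gamma^n)^2$. ∎

### A.2 Proof of Theorem 8(a)

Take $\alpha=1$, and write $\eta=1-\theta$ and $w_k=W_\theta^{\pi_k}$. For $\theta>0$, (3) and Jensen's inequality give
$$w_k=\theta^{-1}\big\langle\theta(r^{\pi_k}+\gamma W_{\gamma\theta}^{\pi_k}(s'))\big\rangle\le Tw_k.$$
For $\theta=0$, the same inequality follows directly from Jensen's inequality. By (1), the residual of $\pi_{k+1}$ at $w_k$ is $g=Tw_k-w_k\ge0$, a function of the state alone. Thus $V^{\pi_{k+1}}\ge w_k$, and it suffices to prove
$$V^*-w_k\le E_k:=\Big(1-\frac1{64K}\Big)^kH\Delta.$$
This holds at $k=0$ because $w_0\ge V^{\pi_0}$ and $\operatorname{gap}(\pi_0)\le H\Delta$. For the inductive step, use the policy $\pi_{k+1}$ and the residual $g$ above, and write $E=E_k$. Then $D\le E$ and $V^*-w_{k+1}=D-U_\theta$. There are three cases, which depend only on $(\theta,\gamma)$.

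*Case 1: $\eta\ge1/32$.* We have $U_\theta\ge g$ and $D\le g+\gamma E$. Hence $D-U_\theta\le(1-1/H)E$, which suffices because $K\ge H/32$.

*Case 2: $\eta<1/32$ and $\eta^2H>1/32$.* Use $d_\lambda$ from Appendix A.1. Since $g$ depends only on the state, (9) and $L_\lambda\ge\lambda g$ give the pointwise bounds
$$D-L_\lambda\le(1-\lambda)g+\gamma d_{\gamma\lambda},\qquad D-L_\lambda\le E-\lambda g.$$
Averaging them with weights $\lambda$ and $1-\lambda$ eliminates $g$ and yields
$$E-d_\lambda\ge\lambda\big(E/H+\gamma(E-d_{\gamma\lambda})\big).$$
Iterate this $N=\lfloor1/(8\eta)\rfloor\ge1/(10\eta)$ times:
$$E-d_\theta\ge\frac EH\sum_{t<N}\theta^{t+1}\gamma^{t(t+3)/2}.$$
Every summand is at least $1-N\eta-N^2/H\ge3/8$. Therefore $E-d_\theta\ge3E/(80\eta H)\ge E/(64K)$. This suffices because $D-U_\theta\le d_\theta$.

*Case 3: $\eta<1/32$ and $\eta^2H\le1/32$.* Now $\eta K\le1/16$. We add to the induction the hypothesis $g\le B/H$, where $B=8KE$. Taking $y=1/(16K)$ in (5) gives
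$$D-U_\theta\le E(1-y+8K\eta y+4Ky^2)\le E\Big(1-\frac1{64K}\Big).$$
To propagate the added hypothesis, use $U_\theta\ge L_\theta$ and (3):
$$\begin{aligned}Tw_{k+1}-w_{k+1}&\le\langle g+\gamma U_\theta'\rangle-\langle\theta g+\gamma\theta U_{\gamma\theta}'\rangle\\&\le\eta\sup g+\eta\sup U_\theta+\gamma\theta\sup(U_\theta-U_{\gamma\theta}).\end{aligned}$$
By $U_\theta\le E$, Lemma 4 and (7),
$$H(Tw_{k+1}-w_{k+1})\le\eta B+\eta HE+\tfrac32E+\tfrac12B\le6KE\le8KE_{k+1}.$$
This residual estimate does not require $g$ to depend only on the state. Applying it to $\pi_0$, with $v=H\inf r^{\pi_0}$ and $E=E_0$, gives $H(Tw_0-w_0)\le6KE_0$. This starts the induction. ∎

### A.3 Proof of Theorem 8(b)

Put $\eta=1-\theta$ and $M=\lfloor\eta H/30\rfloor$. We first use finitely many moves at each state, with counting measure, and normalise the example at the end.

*The MDP.* Let $p_{-1}=0$, $p_0=8$, and $p_i=H/8+11i/\eta$ for $1\le i\le M$. These numbers increase strictly and are at most $H/2$. The states are $x_0,\dots,x_{M+2}$. At $x_j$ there are two kinds of move:

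- stay, with reward $1$;
- jump to $x_i$, for any $0\le i\le j-2$, with reward $p_i-\gamma H$.

Write $r$ for this reward, and note that $r\le1$. Set $v_0(x_0)=H$ and $v_0(x_j)=0$ for $j\ge1$. The iteration is
$$\pi_k\propto\exp\big((r+\gamma v_k')/\alpha\big),\qquad v_{k+1}=W_\theta^{\pi_k}.$$

*The low-temperature limit.* We have $V^{\pi_k}\le v_{k+1}\le V^*$, and $V^*\to H$ as $\alpha\to0$. The functions $v_0,\dots,v_M$ stay bounded, so they converge along some sequence $\alpha\to0$. Use the same symbols for their limits.

Call $r+\gamma v_k'$ the *score* of a move. Along this sequence, $-\alpha\log\pi_k$ converges to the shortfall $c\ge0$ of the move's score from the best score at its state. If best moves are unique, $V^{\pi_k}$ converges to the return obtained by following them. We also have, for $k<M$,
$$v_{k+1}(x)\le u(x):=\sup_{\text{paths from }x}\ \sum_{t\ge0}\big[\gamma^tr_t-(\eta+1-\gamma^t)c_t\big].\tag{10}$$

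To prove (10), note that $\theta\le1/(1+\eta)$, so $W_\theta\le W_{1/(1+\eta)}$. Truncating the soft return after $n$ steps changes the latter by $O(\gamma^n)$, uniformly for small $\alpha$. The truncated expectation is a finite sum over paths. Its scaled logarithm converges to the maximum of $\sum_{t<n}[\gamma^t(r_t+c_t)-(1+\eta)c_t]$. Extending a maximising path by best moves changes this sum by $O(\gamma^n)$. Letting $n\to\infty$ proves (10).

Note that $u\le H$. Also, if a path is at $x_i$ at time $n$, its terms from time $n$ onwards contribute at most $\gamma^nu(x_i)$ to (10).

*The invariant.* Let $h=\min\{1/\eta,\eta H/4\}$, $h_0=7$, and $h_k=h$ for $k\ge1$. We claim that, for $0\le k\le M$,
$$v_k(x_j)=H\quad(j\le k),\qquad p_{k-1}\le v_k(x_j)\le p_k-1-h_k\quad(j>k).\tag{11}$$
This holds at $k=0$. Assume it holds at $k$. The scores then satisfy the following.

- A jump to $x_i$ scores $p_i$ if $i\le k$, and at most $p_k-(H-p_i)$ if $i>k$.
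- Staying at $x_j$ scores $H$ if $j\le k$.
- Staying at $x_j$ with $j>k$ scores at most $p_k-h_k$, and at least $1+\gamma p_{k-1}>p_{k-1}$.

The unique best move is therefore to stay when $j\le k+1$, and to jump to $x_k$ when $j\ge k+2$. Hence
$$V^{\pi_k}(x_j)\to H\quad(j\le k+1),\qquad V^{\pi_k}(x_j)\to p_k\quad(j\ge k+2).\tag{12}$$
For $k<M$, this proves the equality and the lower bound in (11) at $k+1$.

For the upper bound, we show $u(x_j)\le p_{k+1}-1-h$ by induction on $j\ge k+2$. Consider a path that stays $n$ times and then jumps to $x_i$, allowing $n=\infty$. Each stay has shortfall at least $h_k$. Together the stays contribute at most
$$\Gamma_k=\sum_{t\ge0}\big[\gamma^t-h_k(\eta+1-\gamma^t)\big]_+\le1+\frac H{1+h_k},$$
because a positive term requires $\gamma^t>h_k/(1+h_k)$. Moreover, $\Gamma_k=0$ if $h_k\eta\ge1$. Thus $\Gamma_0\le1+H/8$ and $\Gamma_k\le5/\eta$ for $k\ge1$. In both cases,
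$$p_k+\Gamma_k\le p_{k+1}-1-h.\tag{13}$$

If $i\le k$, the jump and the rest of the path contribute at most $\gamma^np_i\le p_k$. If $i\ge k+2$, the induction on $j$ gives $u(x_i)\le H/2$, so they contribute at most $\gamma^n(p_i-\gamma H/2)\le1/2\le p_k$. Inequality (13) settles these two cases and the case $n=\infty$.

If $i=k+1$, the jump has shortfall at least $H-p_{k+1}$. With $y=1-\gamma^n$, the whole path contributes at most
$$yH+(1-y)p_{k+1}-(\eta+y)(H-p_{k+1})=p_{k+1}-\eta(H-p_{k+1}).$$
This is at most $p_{k+1}-\eta H/2\le p_{k+1}-1-h$, which proves (11). By (12), the limiting gap at $x_{M+2}$ is $H-p_k\ge H/2$ for every $k\le M$.

*Normalisation.* Fix a small $\alpha$ from the sequence. At each state, divide $[0,1]$ into intervals of lengths $\pi_0(b\mid x)$, one for each move $b$. Give the actions in that interval the successor of $b$ and the reward
$$\widetilde r=r-\alpha\log\pi_0+\gamma v_0'-v_0=Tv_0-v_0.$$
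A policy with move probabilities $\pi$ corresponds to the Lebesgue density $\pi/\pi_0$. In particular, $\pi_0$ becomes uniform. The new soft reward is $r^\pi+\gamma v_0'-v_0$, so every state return and the optimal value are shifted by $-v_0$. The iterates correspond to one another, and their gaps are unchanged.

As $\alpha\to0$, the reward $\widetilde r$ decreases to $0$ at $x_0$, to $1$ at $x_1$, and to $8$ elsewhere. It therefore lies in $[0,9]$ for small $\alpha$. Divide the rewards and the temperature by $9$. The limiting gaps are now at least $H/18$, so a sufficiently small $\alpha$ gives gaps at least $H/20$ for all $k\le M$. ∎
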